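# The Bias of the Stochastic Bouncy Particle Sampler on Multimodal Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Bouncy Particle Sampler loses bounces when its thinning bound is violated. The available bounds on the resulting bias multiply the rate of this error by a mixing time, which is typically exponentially large for a multimodal target. We prove that, when there are few modes, the mixing time enters only through its logarithm. Suppose that velocities are refreshed at rate $\gamma>0$, and that bounces out of and into every state are lost at rate at most $\varepsilon$. If the exact sampler has at most $K$ disjoint metastable sets on a time scale $\tau\ge1/\gamma$, and none on a time scale $T\ge\tau$, then the total variation bias is at most a universal constant times $\varepsilon K\sqrt{\tau/\gamma}\,\log(4T/\tau)$. This holds in any dimension and for history-dependent thinning bounds, and a family of examples attains it. The same method gives bounds for Markov chains with uniform relative errors and for Langevin diffusions with bounded drift errors.

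## 1. Introduction

Many scalable samplers run an approximation of a Markov process that would be exact but too expensive. Each step then carries a small error, and one needs to know how much of it reaches the equilibrium distribution. The standard answer has the form

$$\text{bias}\ \lesssim\ \text{error rate}\times\text{mixing time} \tag{1}$$

(Mitrophanov, 2005; Alquier et al., 2016; Rudolf & Schweizer, 2018). When the modes of the target are separated by high barriers, (1) asks for an error that is exponentially small in the barrier height.

The Stochastic Bouncy Particle Sampler (SBPS) of Pakman et al. (2017) is a clean case of this problem. Mini-batch noise does not bias it, and there is no time discretization. Its only error comes from violations of an approximate thinning bound. Pakman et al. derive a Wasserstein estimate of type (1), and they remark that a rate of mixing has appeared in a comparison of two equilibrium laws. This paper asks how much of that dependence is real.

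Our first contribution is to show that little of it is, when the target has few modes. With velocity refreshment and a uniform two-sided bound on the lost bounces, the mixing time in (1) can be replaced by a product of three factors: the number of modes, the square root of a *local* equilibration time, and the *logarithm* of the global one. Consider a mixture of $K$ standard Gaussians in $\mathbb R^d$ whose means are at most $R\ge1$ apart. With enough refreshment, the error rate is amplified by at most $O(K\sqrt d\,R^2)$, although the mixing time can be of order $e^{R^2/8}$ or more.

Our second contribution is the method. We do not compare the two processes over a mixing time. We study the level sets of the ratio between the biased and exact densities, and show that a large bias would force the exact process to have many metastable sets. The argument needs no reversibility. It also covers Markov chains with relative errors and Langevin diffusions with bounded drift errors.

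Section 2 describes the sampler and the error model. Section 3 states the bounds for SBPS, and Section 4 those for other samplers. Section 5 discusses related works. Section 6 gives examples, including one that attains the bound. The proofs are in the Supplementary Material. Throughout, $C$ and $c$ denote positive universal constants.

## 2. The Stochastic Bouncy Particle Sampler

### 2.1 The Exact Process

Let $p(w)\propto e^{-U(w)}$ on $\mathbb R^d$, with $U\in C^1$. The state is $z=(w,v)$, and $\pi=p\otimes\mathrm{Unif}(S^{d-1})$. A noisy gradient at $w$ is a fresh draw $g=\nabla U(w)+\xi$ from a law $N_w$. We assume that $\xi$ has mean zero and that $\int|g|\,N_w(dg)$ is locally bounded in $w$. The reflected velocity is

$$v^g=v-2\,\frac{(v\cdot g)\,g}{|g|^2},\qquad v^0=v .$$

In the exact process the particle moves at velocity $v$. It bounces to $v^g$ with intensity $[v\cdot g]_+N_w(dg)$, and it redraws $v$ uniformly at rate $\gamma>0$. This is the sampler of Peters & de With (2012) and Bouchard-Côté et al. (2018), with the noisy gradients of Pakman et al. (2017). We denote its semigroup by $P_t$.

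The process does not explode, since its speed is one and its rates are locally bounded. The bounce rates at $v$ and $-v$ differ by $v\cdot\nabla U$, and $-v^g\cdot g=v\cdot g$. So, starting from $\pi$, a path has the same weight as its time reversal with negated velocities. Hence $\pi$ is invariant, and the adjoint of $P_t$ is obtained by negating velocities. Both facts also hold when $\gamma=0$.

### 2.2 Lost Bounces

SBPS proposes bounces at a locally bounded, predictable rate $\Lambda_t\ge0$, which may depend on the entire past. At a proposal it draws $g$ and bounces with probability $\min(1,[v\cdot g]_+/\Lambda_t)$. Compared with the exact process, it loses bounces with intensity $[v\cdot g-\Lambda_t]_+N_w(dg)$.

Let $Z_t=(w_t,v_t)$ be this biased process, started from $\pi$.

**Assumption V.** *There is a function $e(w,v,g)$ with $0\le e\le[v\cdot g]_+$ such that*

$$E\big[\,[v_t\cdot g-\Lambda_t]_+\mid Z_t\big]\le e(Z_t,g)$$

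*for almost all $t$ and all $g$, and such that for all $(w,v)$*

$$\int e(w,v,g)\,N_w(dg)\le\varepsilon,\qquad \int e(w,v^g,g)\,N_w(dg)\le\varepsilon. \tag{2}$$

The first inequality in (2) bounds the lost bounces out of a state. It corresponds to the uniform bound assumed by Pakman et al. The second bounds the lost bounces into a state, and it is an additional requirement. Both follow from a safety margin. Suppose that

$$\Lambda_t\ge v_t\cdot\nabla U(w_t)+r. \tag{3}$$

Then we can take $e=\min([v\cdot g]_+,[v\cdot\xi-r]_+)$, and Assumption V holds with $\varepsilon=\sup_wE[|\xi|-r]_+$. Two cases are useful.

- If $E|\xi|^2\le s^2$, it holds with $\varepsilon=s^2/(4r)$.
- If $\xi$ is Gaussian with covariance at most $\sigma^2I$ and $r=k\sigma$, it holds with $\varepsilon=2\sigma e^{-(k-k_0)^2/2}$ for $k\ge k_0=\min(\sqrt d,\,2\|\nabla U\|_\infty/\sigma)$.

The two values of $k_0$ come, respectively, from Gaussian concentration of $|\xi|$ and from $v^g\cdot\xi\le-v\cdot\xi+2\|\nabla U\|_\infty$. We do not claim that the regression rule of Pakman et al. satisfies Assumption V on every target.

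## 3. Bias and Metastability

### 3.1 A Bound from Two Time Scales

Run the *exact* process from $\pi$ for an independent exponential time of mean $\tau$. Let $(Y,Y')$ be its initial and final states, and put

$$F_\tau(S)=\Pr(Y\in S,\ Y'\notin S).$$

We call $S$ a **$\tau$-trap** if $0<\pi(S)\le\frac12$ and $F_\tau(S)<\pi(S)/4$.

**Assumption M.** *For an integer $K\ge1$ and times $1/\gamma\le\tau\le T$, there are no $K+1$ disjoint $\tau$-traps, and there is no $T$-trap.*

One should think of $K$ as the number of modes, $\tau$ as the time needed to explore one mode, and $T$ as the global mixing time. For instance, if $P_t$ has norm at most $1/4$ on the mean-zero functions in $L^2(\pi)$, then there is no $3t$-trap. Indeed, $F_{3t}(S)\ge e^{-1/3}\cdot\frac38\,\pi(S)$ whenever $\pi(S)\le\frac12$.

A sampler with memory need not have an equilibrium, so we work with the time averages

$$\mu_\alpha=\int_0^\infty\alpha e^{-\alpha t}\,\mathrm{Law}(Z_t)\,dt,\qquad\alpha>0.$$

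**Theorem 1:** *Under Assumptions V and M, put*

$$\eta=\varepsilon\sqrt{\tau/\gamma},\qquad\theta=\eta\,K\log(4T/\tau).$$

*Then, for every $\alpha>0$,*

$$\|\mu_\alpha-\pi\|_{TV}\le C\theta. \tag{4}$$

*If $\theta\le c$, the density $f=d\mu_\alpha/d\pi$ also satisfies*

$$\|f-1\|_{L^2(\pi)}\le C\theta,\qquad \pi\big(|\log f|>C(\theta+\eta x)\big)\le e^{-x}\quad(x\ge0). \tag{5}$$

The bound is uniform in the horizon $1/\alpha$. By lower semicontinuity, (4) also holds for every weak limit as $\alpha\to0$. In particular it holds for the equilibrium law of the sampler, whenever the time-averaged laws converge to one.

The proof cuts the range of $\log f$ into intervals of width $O(\eta)$. Conservation of probability for the biased process implies that each interval contains a level that the exact process rarely crosses, compared with the mass of that interval. Over any $O(\log(4T/\tau))$ consecutive intervals, either the tail of $\log f$ drops sharply or two of these levels enclose a trap. The second alternative can occur at most $K$ times. See Supp. Material A and B.

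### 3.2 A Bound from the Target Alone

Let $0=\lambda_0\le\lambda_1\le\cdots$ be the min-max values of the operator $\mathcal S=-\Delta+\nabla U\cdot\nabla$ on $L^2(p)$. Barriers between $K$ modes can make $\lambda_1$ tiny while $\lambda_K$ stays of order one.

**Theorem 2:** *Let $U$ be smooth with $\nabla^2U\succeq-HI$. Let $E|a\cdot\xi|\le\sigma$ at every position and for every unit vector $a$. Suppose that $\lambda_K\ge\lambda$ and $\lambda_1\ge\lambda'$, where $0<\lambda'\le\lambda\le H$. Under Assumption V, for every $\alpha>0$,*

$$\|\mu_\alpha-\pi\|_{TV}\le C\,\frac{\varepsilon K}{\sqrt\lambda}\,\Big(d+\frac{dH+\sigma^2}{\gamma^2}\Big)^{1/2}\log\frac{4\lambda}{\lambda'}. \tag{6}$$

When $\gamma^2\ge H+\sigma^2/d$, the right side is at most $C\varepsilon K\sqrt{d/\lambda}\,\log(4\lambda/\lambda')$. In this range, more noise or more refreshment can slow the sampler down, but at a given $\varepsilon$ they do not increase the bound. The proof is in Supp. Material C.

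## 4. Other Approximate Samplers

**Theorem 3:** *Consider either of the following settings.*

*(a) $P$ is a Markov kernel on a standard Borel space with invariant law $\pi$. The Markov kernel $\tilde P$ satisfies $(1-\varepsilon)P\le\tilde P\le(1+\varepsilon)P$ off the diagonal, with $\varepsilon\le\frac12$. The law $\mu\ll\pi$ is invariant for $\tilde P$, and $0=\lambda_0\le\lambda_1\le\cdots$ are the min-max values of $I-(P+P^*)/2$.*

*(b) $U$ and $b$ are smooth on $\mathbb R^d$, with $|b|\le\varepsilon$ and $E_p|\nabla U|<\infty$. The law $\mu$ is invariant for $dw=(-\nabla U+b)\,dt+\sqrt2\,dW$. Here $\pi=p$, and the $\lambda_j$ are the min-max values of $\mathcal S$.*

*In both settings, for every $K\ge1$ with $0<\lambda_1\le\lambda_K<\infty$,*

$$\|\mu-\pi\|_{TV}\le C\,\frac{\varepsilon K}{\sqrt{\lambda_K}}\,\log\frac{4\lambda_K}{\lambda_1}. \tag{7}$$

*In (a), the bound (4) also holds for $\mu$ if the process with generator $P-I$ satisfies Assumption M with $\gamma=\frac12$.*

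Part (a) applies to Metropolis–Hastings chains whose acceptance probabilities have relative error at most $\varepsilon$. In part (b) the error $b$ need not be a gradient.

## 5. Related Works

**Bounds through mixing:** Besides the works cited for (1), see Negrea & Rosenthal (2021) for reversible chains. For diffusions and piecewise deterministic processes, see Huggins & Zou (2017), Durmus et al. (2021) and Bertazzi et al. (2022). These results allow more general errors than ours, and their constants depend on a global rate of convergence. Lin et al. (2023) obtain a square-root improvement for graphical models. What is new here is the logarithmic dependence on the global time scale.

**Bounds without mixing:** For a chain with $n$ states, O'Cinneide (1993) shows that relative errors $\varepsilon$ change the stationary probabilities by factors $e^{O(n\varepsilon)}$. Solan & Vieille (2003) and Thiede et al. (2015) give related finite-state results. Freidlin & Wentzell (2012) describe the weights of metastable states on the exponential scale, in a small-noise limit. These works are the closest in spirit to ours. Our bounds are non-asymptotic, hold on continuous spaces, and count modes rather than states.

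**Higher eigenvalues:** Assumption M is a multiway expansion condition, as in Lee et al. (2014). Chung et al. (1996) and Gozlan & Herry (2020) relate higher eigenvalues to metric concentration. Lemma 4 below is a statement of that kind for a function that need not be Lipschitz. Koehler et al. (2024) use $\lambda_K$ to analyze the sampling of mixtures from a data-based initialization.

**Tools:** Lemma 1 is the standard Kato inequality for positive semigroups. The estimate for diffusions restricts the Fisher information bound of Bogachev & Röckner (1995) to a band of levels. The passage from Theorem 1 to Theorem 2 uses the hypocoercivity test function of Dolbeault et al. (2015), which Andrieu et al. (2021) applied to piecewise deterministic samplers.

**High accuracy from noisy gradients:** Chen et al. (2026) and Ou & Wang (2026) design other samplers and bound their query cost, under log-concavity or a global functional inequality. We study the long-run bias of a given sampler.

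## 6. Examples

### 6.1 Gaussian Mixtures

Let $p=\sum_{i=1}^Ka_i\,\mathcal N(m_i,I)$, with arbitrary weights and $|m_i-m_j|\le R$, where $R\ge1$. The Hessian of $U$ is $I$ minus a covariance matrix of the means, so we can take $H=R^2$.

If $\phi$ has mean zero under every component, the Gaussian Poincaré inequality gives $E_p\phi^2\le E_p|\nabla\phi|^2$. Hence $\lambda_K\ge1$, as in Koehler et al. (2024). The $\chi^2$ divergence between two components is at most $e^{R^2}-1$, so $(E_i\phi-E_j\phi)^2\le(e^{R^2}-1)\mathrm{Var}_i\phi$. The usual variance decomposition then gives $\lambda_1\ge e^{-R^2}$.

For $\gamma\ge R+\sigma/\sqrt d$, Theorem 2 yields

$$\|\mu_\alpha-\pi\|_{TV}\le C\,\varepsilon K\sqrt d\,R^2 .$$

Suppose the noise satisfies only $E|\xi|^2\le s^2$. Then the margin $r=Cs^2K\sqrt d\,R^2/\delta$ in (3) keeps the bias below $\delta$ at every horizon.

For comparison, take two equal components at distance $R$. The stationary flux through the plane midway between them is at most $e^{-R^2/8}$, so $T\ge ce^{R^2/8}$. With the same noise assumption, a bound of type (1) requires a margin exponential in $R^2$.

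### 6.2 The Bound Is Attained

Let $d=1$, $K\ge2$, $\beta\ge\max(1,\log K)$ and $\gamma\ge1$. Let $U$ be the distance to the set $\{2\beta,4\beta,\dots,2K\beta\}$, convolved with a fixed mollifier supported in $[-1,1]$. There are $K$ wells, separated by barriers of height $\beta+O(1)$. Also $|U'|\le1$ and $|U''|\le C$.

On each well, $p$ is within a constant factor of a truncated two-sided exponential density. The Poincaré inequalities of the wells therefore give $\lambda_K\ge c$. The integral of $1/p$ between the extreme wells is at most $CK^2e^\beta$, and the tails are exponential. Muckenhoupt's criterion (Bakry et al., 2014, §4.5) gives $\lambda_1\ge ce^{-\beta}/K^2$. So the bound (6) is at most $C\varepsilon K\beta$.

Now let $g=U'\pm2$ with equal probabilities, and let $\varepsilon\le1/(4K\beta)$. Choose

$$\Lambda=U'+2-2\varepsilon\ \text{ if }v=1,\qquad\Lambda=3\ \text{ if }v=-1.$$

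Assumption V holds. The bounce rates in the two directions differ by $U'-\varepsilon$, so the position has equilibrium density proportional to $e^{\varepsilon w}p(w)$. The process is irreducible, and its time averages converge to this equilibrium.

Take the intervals of radius $\frac12$ around the centers of the first $\lceil K/3\rceil$ wells, and those around the last $\lceil K/3\rceil$. Each group has $p$-mass at least $c$, and the groups are at least $cK\beta$ apart. The density ratio differs between them by a factor of at least $e^{c\varepsilon K\beta}$. On one of the groups it therefore differs from $1$ by at least $c\varepsilon K\beta$, and

$$c\,\varepsilon K\beta\le\text{bias}\le C\,\varepsilon K\beta .$$

Rescaling space gives the same conclusion for every value of $\lambda$. Since (6) is derived from (4), both bounds are attained up to constants on this family. We do not claim that the dependence of (6) on $d$ is optimal.

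### 6.3 The Role of Assumption V

**An average violation rate is not enough.** In the preceding example take $K=2$ and $\gamma=1$. Lose rightward bounces at rate $\frac14$, but only on a unit interval at the top of the barrier. The ratio of the two mode weights changes by a factor that tends to $e^{1/4}$ as $\beta\to\infty$. Yet violations occur at average rate $O(e^{-\beta})$. An overall count of violations can thus miss a bias of order one.

**The incoming rate matters.** Consider a four-state analogue with two positions. The velocity is "fast" with probability $q$ and "slow" otherwise, and it is redrawn at rate 2. The position flips at rate 1 while the velocity is fast. Here $K=2$, $\tau=O(1)$ and $T=O(1/q)$.

Remove half of the slow-to-fast jumps at the first position. The outgoing loss rate is only $q$. The balance equations show, however, that the two slow states now have masses in the ratio $2:1$. So the general theorem behind our results fails with an outgoing bound alone. We leave open whether such an example exists within SBPS itself.

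## 7. Conclusions

For SBPS with refreshment and uniformly controlled losses, slow transitions between a few modes amplify the bias only logarithmically. The same holds for chains with uniform relative errors and for Langevin diffusions with bounded drift errors. The errors must be controlled on the barriers as well as in the modes, but they need not be exponentially small.

---

# Supplementary Material

## A. A General Perturbation Theorem

### A.1 Setting

Let $(\mathcal Z,\pi)$ be a standard Borel probability space. Write $\langle f,\phi\rangle=\int f\phi\,d\pi$, and let $\|\cdot\|$ be the $L^2(\pi)$ norm. For a function $\phi$, put $\partial\phi(z,z')=\phi(z)-\phi(z')$.

A *forward semigroup* is a strongly continuous semigroup on $L^1(\pi)$ that preserves positivity and integrals. The exact process is given by a forward semigroup with generator $\mathcal A$, where $\mathcal A1=0$. Its dual $P_t$ is a contraction semigroup on $L^2(\pi)$, with generator $\mathcal L$. Traps are defined from $P_t$ as in Section 3.1.

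Let $Q$ be a probability measure on $\mathcal Z^2$ with both marginals equal to $\pi$. It describes jumps that the two processes share. Let $\mathfrak e$ be a signed measure on $\mathcal Z^2$, describing the jumps that are lost. Define operators $\mathcal J$ and $\mathcal D$ by

$$\langle\mathcal Jf,\phi\rangle=-\int f(z)\,\partial\phi\,dQ,\qquad\langle\mathcal Df,\phi\rangle=\int f(z)\,\partial\phi\,d\mathfrak e .$$

We make two assumptions.

**(P1)** Both marginals of $|\mathfrak e|$ are at most $\varepsilon\pi$, and for all bounded $\phi$

$$\int|\partial\phi|^j\,d|\mathfrak e|\le2\varepsilon\int|\partial\phi|^j\,dQ,\qquad j=1,2.$$

**(P2)** Both $\mathcal A_0=\mathcal A-\gamma\mathcal J$ and $\mathcal A_0+\mathcal D$ generate forward semigroups.

The operators $\mathcal J$ and $\mathcal D$ are bounded on $L^1(\pi)$. Adding the jump generator $\gamma\mathcal J$ back shows that $\mathcal A+\mathcal D$ also generates a forward semigroup.

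**Theorem 4:** *Assume (P1), (P2) and Assumption M. Let $f$ be a probability density in the domain of $\mathcal A$ such that*

$$(\mathcal A+\mathcal D)f=\alpha(f-1) \tag{A.1}$$

*for some $\alpha\ge0$. Then $f\pi$ satisfies the conclusions (4) and (5) of Theorem 1.*

We may assume $\varepsilon>0$. We may also assume $\theta\le c$, since otherwise (4) is trivial.

### A.2 Preliminaries

**Flux.** Stationarity gives $F_\tau(S)=F_\tau(S^c)$. An exponential time of mean $T\ge\tau$ is a sum of independent exponential times of mean $\tau$, whose number is geometric with mean $T/\tau$. To leave $S$, the process must leave it during one of these steps. Hence

$$F_T(S)\le(T/\tau)\,F_\tau(S). \tag{A.2}$$

Put $M=4T/\tau$. From Assumption M we will use only two facts: there are no $K+1$ disjoint $\tau$-traps, and

$$F_\tau(S)\ge\pi(S)/M\qquad\text{whenever }\pi(S)\le\tfrac12. \tag{A.3}$$

**Reduction to $\alpha=0$.** Add to the exact process a reset to $\pi$ at rate $\alpha$. This adds $\alpha(\langle\cdot,1\rangle-I)$ to $\mathcal A$, preserves (P1) and (P2), and turns (A.1) into

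$$(\mathcal A+\mathcal D)f=0. \tag{A.4}$$

Put $y=1/(1+\alpha\tau)$. For $\pi(S)\le\frac12$, the new flux out of $S$ satisfies, by (A.2),

$$yF_{y\tau}(S)+(1-y)\pi(S)\pi(S^c)\ge y^2F_\tau(S)+\tfrac12(1-y)\pi(S)\ge\min\big(F_\tau(S),\tfrac14\pi(S)\big).$$

The last step uses $y^2+2(1-y)\ge1$. Thus resets create no $\tau$-traps and preserve (A.3). From now on we assume (A.4) and write $F=F_\tau$.

**Energy.** For $u\in L^2(\pi)$, let $h=(I-\tau\mathcal L)^{-1}u$, so that $h(Y)=E[u(Y')\mid Y]$. Define

$$\mathcal E(u)=\tfrac12E\big(u(Y)-u(Y')\big)^2=\langle u,u-h\rangle=\|u-h\|^2+\tau\langle h,-\mathcal Lh\rangle. \tag{A.5}$$

The semigroup generated by $\mathcal A_0$ preserves $\pi$, so it contracts $L^2(\pi)$. Therefore $\langle h,-\mathcal Lh\rangle\ge\frac\gamma2\int|\partial h|^2dQ$, and

$$\int|\partial h|^2\,dQ\le\frac{2\,\mathcal E(u)}{\gamma\tau}. \tag{A.6}$$

**Lemma 1:** *Let $\mathcal B$ generate a forward semigroup. Let $\phi$ be in its domain, with $\pi(\phi=0)=0$. Then, in $L^1(\pi)$ as $t\downarrow0$,*

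$$\frac{e^{t\mathcal B}\phi_+-\phi_+}{t}=1_{\{\phi>0\}}\mathcal B\phi+\rho_t+o(1),$$

*where $\rho_t\ge0$ and $\int\rho_t\,d\pi\to-\langle\mathcal B\phi,1_{\{\phi>0\}}\rangle$. In particular, $\langle\mathcal B\phi,1_{\{\phi>0\}}\rangle\le0$.*

*Proof.* Take $\rho_t=\big(e^{t\mathcal B}\phi_+-(e^{t\mathcal B}\phi)_+\big)/t$, which is nonnegative by positivity. Since $e^{t\mathcal B}\phi=\phi+t\mathcal B\phi+o(t)$, dominated convergence gives

$$\big((e^{t\mathcal B}\phi)_+-\phi_+\big)/t\to1_{\{\phi>0\}}\mathcal B\phi .$$

Finally, $e^{t\mathcal B}\phi_+-\phi_+$ has integral zero. ∎

### A.3 Levels That Are Rarely Crossed

Let $\ell=\log f$, with values in $[-\infty,\infty)$. Put $\Delta=C_1\eta$, where the universal constant $C_1>40$ is fixed below. Since $\theta\le c$, we may assume $\Delta\le1$.

For an interval $I=(s,s+\Delta]$, a *ramp on $I$* is a function $u=\psi(\ell)$, where $\psi$ is continuous and nondecreasing from $0$ to $1$, and $\{0<\psi<1\}\subset I$.

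**Lemma 2:** *For every such interval there is a ramp $u$ on $I$ with*

$$\mathcal E(u)\le C\,(\eta/\Delta)^2\,m,\qquad m=\pi(\ell\in I),$$

*where $C$ does not depend on $C_1$.*

*Proof.* Put $a=\varepsilon/\gamma$. Then $a\le\eta$, because $\gamma\tau\ge1$. Define

$$\delta=\mathcal D1,\qquad S_s=\{\ell>s\},\qquad\Phi(s)=Q(S_s\times S_s^c).$$

The pairs $(z,z')$ separated by $S_s$ have $Q$-mass $2\Phi(s)$. So (P1) gives

$$\langle\delta,1_{S_s}\rangle\le4\varepsilon\,\Phi(s). \tag{A.7}$$

We only use levels $s$ with $\pi(\ell=s)=0$, which excludes countably many.

*Step 1: the flux of shared jumps.* By (A.4),

$$(\mathcal A_0+\mathcal D)(f-e^s)=-\gamma\mathcal Jf-e^s\delta .$$

Lemma 1 and (A.7) give $-\langle\mathcal Jf,1_{S_s}\rangle\le4ae^s\Phi(s)$. Since $\int\partial1_{S_s}\,dQ=0$, the left side equals $\int(f(z)-e^s)\,\partial1_{S_s}\,dQ$. This integrand is nonnegative, so

$$\int|f(z)-e^s|\,|\partial1_{S_s}|\,dQ\le4ae^s\,\Phi(s).$$

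By Markov's inequality, separated pairs of total mass at least $\Phi(s)$ satisfy $|f(z)-e^s|\le4ae^s$. The first marginal of $Q$ is $\pi$, and $4a\le\frac12$. Hence

$$\Phi(s)\le\pi(|\ell-s|\le8a). \tag{A.8}$$

*Step 2: choice of the ramp.* Divide $I$ into five equal parts. Since $8a<\Delta/5$, (A.8) shows that the integral of $\Phi$ over the middle three parts is at most $16am$. Choose $s_1$ in the second part and $s_2$ in the fourth, with $\Phi(s_i)\le80am/\Delta$. Put $x_i=e^{s_i}$, and note that $x_2/(x_2-x_1)\le C/\Delta$. Define

$$u=\frac{(f-x_1)_+-(f-x_2)_+}{x_2-x_1},\qquad \kappa=\frac{f\,1_{\{x_1<f\le x_2\}}}{x_2-x_1}=u+\frac{x_11_{S_{s_1}}-x_21_{S_{s_2}}}{x_2-x_1}.$$

The ramp $u$ is the average of $1_{\{f>x\}}$ over $x\in(x_1,x_2)$. The bounds on $\Phi$ therefore give

$$\int|\partial u|\,dQ\le\frac{Cam}{\Delta},\qquad\int|\partial\kappa|\,dQ\le\frac{Cam}{\Delta^2}. \tag{A.9}$$

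Also $\|\kappa\|^2\le Cm/\Delta^2$.

*Step 3: the exact evolution of the ramp.* Apply Lemma 1 with $\mathcal B=\mathcal A+\mathcal D$ and $\phi=f-x_i$, for which $\mathcal B\phi=-x_i\delta$. Since $\mathcal D$ is bounded, $(e^{t\mathcal B}u-e^{t\mathcal A}u)/t\to\mathcal Du$ in $L^1$. Together with (A.7), this gives

$$\frac{e^{t\mathcal A}u-u}{t}=-\delta\,(\kappa-u)-\mathcal Du+r_t,\qquad\limsup_{t\downarrow0}\|r_t\|_{L^1}\le\frac{C\varepsilon am}{\Delta^2}.$$

Pair this identity with $h=(I-\tau\mathcal L)^{-1}u$, which takes values in $[0,1]$. The left side tends to $\langle u,\mathcal Lh\rangle=-\mathcal E(u)/\tau$. Thus

$$\frac{\mathcal E(u)}\tau\le\langle\delta\kappa,h\rangle+\langle\mathcal Du-\delta u,h\rangle+\frac{C\varepsilon am}{\Delta^2}.$$

By the definition of $\mathcal D$,

$$\langle\delta\kappa,h\rangle=\int\kappa(z)\,\partial h\,d\mathfrak e+\int h(z')\,\partial\kappa\,d\mathfrak e,\qquad \langle\mathcal Du-\delta u,h\rangle=-\int h(z')\,\partial u\,d\mathfrak e .$$

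By (P1) and (A.9), the two integrals containing $h(z')$ are at most $C\varepsilon am/\Delta^2$ in absolute value. For the remaining one, Cauchy–Schwarz, (P1) and (A.6) give

$$\Big|\int\kappa(z)\,\partial h\,d\mathfrak e\Big|\le\big(\varepsilon\|\kappa\|^2\big)^{1/2}\Big(\frac{4\varepsilon\,\mathcal E(u)}{\gamma\tau}\Big)^{1/2}.$$

Since $\tau\varepsilon a=\eta^2$, we obtain

$$\mathcal E(u)\le C\frac\eta\Delta\sqrt{m\,\mathcal E(u)}+C\frac{\eta^2}{\Delta^2}\,m .$$

Solving this quadratic inequality proves the lemma. ∎

Fix $C_1$ so large that Lemma 2 gives $\mathcal E(u)\le m/400$.

**Lemma 3:** *If a ramp on $I$ satisfies $\mathcal E(u)\le m/400$, where $m=\pi(\ell\in I)$, then some $s\in I$ satisfies*

$$F(\{\ell>s\})\le m/16. \tag{A.10}$$

*Proof.* Outside an event of probability at most $2m$, both $u(Y)$ and $u(Y')$ belong to $\{0,1\}$. Hence

$$2\int_0^1F(\{u>y\})\,dy=E|u(Y)-u(Y')|\le2\sqrt{m\,\mathcal E(u)}+2\,\mathcal E(u)\le m/8 .$$

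For $0<y<1$, the set $\{u>y\}$ has the form $\{\ell>s\}$ with $s\in I$. ∎

### A.4 Concentration of the Density Ratio

**Lemma 4:** *Let $\int e^\ell d\pi=1$. Suppose that every interval $(s,s+\Delta]$ contains a level satisfying (A.10), that there are no $K+1$ disjoint $\tau$-traps, and that (A.3) holds with $M\ge4$. Then there is a real number $\ell_0$ such that*

$$\pi\big(|\ell-\ell_0|>C\Delta(K\log M+x)\big)\le e^{-x}\qquad(x\ge0).$$

*Proof.* Take any real $\ell_0$ with $\pi(\ell>\ell_0)\le\frac12$. For $j\ge0$, define

$$I_j=(\ell_0+j\Delta,\ \ell_0+(j+1)\Delta],\qquad m_j=\pi(\ell\in I_j),\qquad q_j=\pi(\ell>\ell_0+j\Delta).$$

Let $s_j\in I_j$ satisfy (A.10). By (A.3),

$$m_j\ge16\,F(\{\ell>s_j\})\ge q_{j+1}/M. \tag{A.11}$$

For $i<j$, consider the set $S_{ij}=\{s_i<\ell\le s_j\}$. It has mass at most $\frac12$. Leaving it means crossing one of its two levels, so $F(S_{ij})\le(m_i+m_j)/16$. If it is not a trap, then

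$$m_i+m_j\ge4\pi(S_{ij})\ge4(m_{i+1}+\dots+m_{j-1}). \tag{A.12}$$

Put $n=\lceil2\log M\rceil$, and group the intervals into consecutive blocks of $2n+1$. Call the block centered at $j$ *good* if none of the sets $S_{j-i,j+i}$, $1\le i\le n$, is a trap. Traps from different blocks are disjoint, so all but at most $K$ blocks are good.

In a good block, start from the central interval and add one interval on each side at a time. By (A.12), each such step multiplies the mass by at least 5. With (A.11),

$$q_{j-n}\ge5^nm_j\ge\frac{5^n}{M}\,q_{j+1}\ge e^n\,q_{j+n+1}.$$

So the tail falls by a factor $e^n$ across every good block. After $K+\lceil x/n\rceil$ blocks we obtain

$$\pi\big(\ell>\ell_0+3\Delta((K+1)n+x)\big)\le\tfrac12e^{-x}. \tag{A.13}$$

If $\ell_0$ could be taken arbitrarily negative, (A.13) would force $\ell=-\infty$ almost surely, contradicting $\int e^\ell d\pi=1$. Thus $\ell$ has a finite median, which we take as $\ell_0$.

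For the lower tail, repeat the argument with the intervals below $\ell_0-\Delta$ and the sets $\{\ell\le s\}$. These sets have mass at most $\frac12$ and the same flux as their complements. ∎

*Proof of Theorem 4.* By Lemmas 2–4, $|\ell-\ell_0|$ is stochastically dominated by $C\theta+C\eta X$, where $X$ is a standard exponential variable. Since $\eta\le\theta\le c$, this gives $\|e^{\ell-\ell_0}-1\|\le C\theta$. The mean of $e^{\ell-\ell_0}$ is $e^{-\ell_0}$, so $|\ell_0|\le C\theta$. Both parts of (5) follow, and (4) follows from the first. ∎

## B. Proof of Theorem 1

We reduce the sampler with memory to the setting of Theorem 4.

**A comparison formula.** Let $\phi$ be bounded and measurable. The function $P_{t-s}\phi$ is absolutely continuous along straight trajectories and solves the backward equation of the exact process. So the compensator of $s\mapsto P_{t-s}\phi(Z_s)$ consists only of the lost bounces. Their expected total intensity is at most $\varepsilon t$, so the remaining local martingale is dominated by an integrable variable. Hence

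$$E\phi(Z_t)-\pi(\phi)=E\int_0^t\!\!\int[v_s\cdot g-\Lambda_s]_+\big(P_{t-s}\phi(w_s,v_s)-P_{t-s}\phi(w_s,v_s^g)\big)\,N_{w_s}(dg)\,ds. \tag{B.1}$$

For $\phi\ge0$, Assumption V gives

$$E\phi(Z_t)\le\pi(\phi)+\varepsilon\int_0^tE\,P_{t-s}\phi(Z_s)\,ds .$$

Iterating yields $\mathrm{Law}(Z_t)\le e^{\varepsilon t}\pi$. Thus $\mu_\alpha$ has a density $f$.

**Averaging out the memory.** Consider the measure on pairs $(z,g)$ given by

$$E\int_0^\infty\alpha e^{-\alpha s}\,1_{\{Z_s\in dz\}}\,[v\cdot g-\Lambda_s]_+\,N_w(dg)\,ds .$$

By Assumption V, it equals $\mu_\alpha(dz)\,\bar e(z,g)\,N_w(dg)$ for some function $0\le\bar e\le e$. Let $\mathfrak e$ be the image of $\pi(dz)\,\bar e(z,g)\,N_w(dg)$ under the map $(w,v,g)\mapsto((w,v),(w,v^g))$.

Integrating (B.1) against $\alpha e^{-\alpha t}dt$ gives $f-1=(\alpha-\mathcal A)^{-1}\mathcal Df$. So $f$ belongs to the domain of $\mathcal A$ and solves (A.1).

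**Condition (P1).** Let $Q$ be the law of $((w,v),(w,v'))$, where $w\sim p$ and $v,v'$ are independent and uniform. Reflections are involutions that preserve the uniform law. The two inequalities in (2) therefore bound the two marginals of $\mathfrak e$ by $\varepsilon\pi$.

Let $\bar\phi(w)$ denote the velocity average of $\phi$. Lost jumps do not change the position, so

$$\int|\partial\phi|\,d\mathfrak e\le2\varepsilon\|\phi-\bar\phi\|_{L^1}\le2\varepsilon\int|\partial\phi|\,dQ,$$

$$\int|\partial\phi|^2\,d\mathfrak e\le4\varepsilon\|\phi-\bar\phi\|^2=2\varepsilon\int|\partial\phi|^2\,dQ .$$

**Condition (P2).** The operator $\mathcal A_0$ is the forward generator of the exact process without refreshment. Now consider the Markov process without refreshment whose bounce intensity is $([v\cdot g]_+-\bar e)N_w(dg)\ge0$. Start it from a bounded density $f_0$. The argument for (B.1) shows that it has densities $f_t$, and that

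$$f_t=e^{t\mathcal A_0}f_0+\int_0^te^{(t-s)\mathcal A_0}\mathcal Df_s\,ds .$$

Since $\mathcal D$ is bounded, this equation has the unique solution $f_t=e^{t(\mathcal A_0+\mathcal D)}f_0$. That semigroup therefore preserves positivity and integrals, first on bounded densities and then on $L^1$ by continuity.

Theorem 4 now gives Theorem 1. ∎

## C. Proofs of Theorems 2 and 3

### C.1 A Criterion for Few Traps

**Lemma 5:** *Write $h=(I-\tau\mathcal L)^{-1}u$. Suppose that $\|h\|^2\le\mathcal E(u)/16$ for all $u$ in a subspace of $L^2(\pi)$ of codimension at most $K$. Then there are no $K+1$ disjoint $\tau$-traps. If the subspace consists of all mean-zero functions, there is no $\tau$-trap.*

*Proof.* On this subspace, (A.5) gives $\|u\|\le\|u-h\|+\|h\|\le\frac54\sqrt{\mathcal E(u)}$. Thus $\mathcal E(u)\ge\frac{16}{25}\|u\|^2$.

If $S_0,\dots,S_K$ were disjoint traps, the subspace would contain a nonzero function $u=\sum_i b_i1_{S_i}$. At most two of the indicators differ between $Y$ and $Y'$. Hence $\mathcal E(u)\le2\sum_ib_i^2F_\tau(S_i)<\frac12\|u\|^2$, a contradiction.

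For the last claim take $u=1_S-\pi(S)$. This gives $F_\tau(S)\ge\frac8{25}\pi(S)$ whenever $\pi(S)\le\frac12$. ∎

### C.2 Proof of Theorem 2

Put $\Gamma=d(H+\gamma^2)+\sigma^2$. For $\phi\in C_c^\infty(\mathbb R^d)$, define

$$\chi=v\cdot\nabla\phi,\qquad N(\phi)^2=\|\mathcal S\phi\|^2+H\|\nabla\phi\|^2 .$$

Bochner's identity reads $\|\mathcal S\phi\|^2=\|\nabla^2\phi\|^2+E_p[\nabla\phi^\top\nabla^2U\,\nabla\phi]$, with the Frobenius norm for $\nabla^2\phi$. It gives $\|\nabla^2\phi\|\le N(\phi)$. Since $\nabla U\cdot\nabla\phi=\mathcal S\phi+\operatorname{tr}\nabla^2\phi$, we also have $\|\nabla U\cdot\nabla\phi\|\le2\sqrt d\,N(\phi)$.

By the time reversal of Section 2.1, $\chi$ is in the domain of $\mathcal L^*$, and

$$\mathcal L^*\chi=-v^\top\nabla^2\phi\,v+2\int\frac{[-v\cdot g]_+^2}{|g|^2}\,(g\cdot\nabla\phi)\,N_w(dg)-\gamma\,v\cdot\nabla\phi .$$

The velocity average of this function is $\mathcal S\phi/d$. By the second and fourth moments of the uniform law on the sphere, its three terms have norms at most

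$$\frac{\|\nabla^2\phi\|}{\sqrt d},\qquad\frac4d\big(\|\nabla U\cdot\nabla\phi\|+\sigma\|\nabla\phi\|\big),\qquad\frac{\gamma\|\nabla\phi\|}{\sqrt d}.$$

Consequently,

$$d\,\|\mathcal L^*\chi\|+d\gamma\,\|\chi\|\le C\sqrt{\Gamma/H}\;N(\phi). \tag{C.1}$$

Let $\tau\ge1/\gamma$, $u\in L^2(\pi)$ and $h=(I-\tau\mathcal L)^{-1}u$. By (A.5) and (A.6), both $\|\mathcal Lh\|^2/\gamma^2$ and $\|h-\bar h\|^2$ are at most $\mathcal E(u)/(\gamma\tau)$. With (C.1),

$$\langle\bar h,\mathcal S\phi\rangle=d\,\langle\mathcal Lh,\chi\rangle-d\,\langle h-\bar h,\mathcal L^*\chi\rangle\le C\,N(\phi)\Big(\frac{\Gamma\,\mathcal E(u)}{H\gamma\tau}\Big)^{1/2}.$$

The space $C_c^\infty$ is a core for $\mathcal S$ (Bakry et al., 2014, §3.2). So the inequality between the outer terms extends to $\phi=(H+\mathcal S)^{-1}\bar h$. For this choice $N(\phi)^2=\langle\bar h,\mathcal S\phi\rangle$, and therefore

$$\langle\bar h,\ \mathcal S(H+\mathcal S)^{-1}\bar h\rangle\le\frac{C\,\Gamma\,\mathcal E(u)}{H\gamma\tau}. \tag{C.2}$$

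The spectral subspace of $\mathcal S$ for $[0,\lambda)$ has dimension at most $K$. Requiring $\bar h$ to be orthogonal to it imposes at most $K$ linear conditions on $u$. Under these conditions, the left side of (C.2) is at least $\lambda\|\bar h\|^2/(2H)$. Since $\Gamma\ge\lambda$,

$$\|h\|^2=\|\bar h\|^2+\|h-\bar h\|^2\le\frac{C\,\Gamma}{\lambda\gamma\tau}\,\mathcal E(u).$$

Lemma 5 therefore applies with $\tau=C_2\Gamma/(\gamma\lambda)$, for a large universal constant $C_2$.

If $u$ has mean zero, so does $\bar h$. The same argument with $\lambda'$ in place of $\lambda$ then shows that there is no $T$-trap for $T=C_2\Gamma/(\gamma\lambda')$. Assumption M holds, and substituting these values in (4) gives (6). ∎

### C.3 Proof of Theorem 3

In both settings take $\tau=16/\lambda_K$ and $T=16/\lambda_1$. The exact generator is $\mathcal L=P-I$ in (a), and $\mathcal L=-\mathcal S$ in (b).

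If $h$ is orthogonal to the spectral subspace for $[0,\lambda_K)$, then (A.5) gives $\mathcal E(u)\ge\tau\langle h,-\mathcal Lh\rangle\ge16\|h\|^2$. By Lemma 5 there are no $K+1$ disjoint $\tau$-traps. In the same way, there is no $T$-trap.

**(a)** Take $Q=\pi(dz)P(z,dz')$ and $\gamma=\frac12$. Let $\mathfrak e$ be the off-diagonal part of $\pi(dz)(P-\tilde P)(z,dz')$. Then $|\mathfrak e|\le\varepsilon Q$, which gives (P1).

The operators $\mathcal A_0$ and $\mathcal A_0+\mathcal D$ generate jump processes with off-diagonal rates $P/2$ and $\tilde P-P/2\ge0$. This gives (P2). Also $\tau\ge1/\gamma$, because $\lambda_K\le2$. The density of $\mu$ solves (A.1) with $\alpha=0$. Theorem 4 gives both claims for this setting.

**(b)** By elliptic regularity and the maximum principle, $f=d\mu/dp$ is smooth and positive, and

$$\operatorname{div}\big(p\,(\nabla f-fb)\big)=0 .$$

Fix $I=(s,s+\Delta]$ and put $m=p(\ell\in I)$. Define

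$$\psi(x)=-\int_x^\infty1_I(\log y)\,y^{-2}\,dy,\qquad\Psi(x)=\int_0^x\psi(y)\,dy .$$

The functions $\psi(x)$, $x\psi(x)$ and $\Psi(x)$ are bounded. Let $\chi_n(w)=\chi(w/n)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to 1 near the origin. Testing the equation against $\chi_n\psi(f)$ gives

$$E_p\big[\chi_n1_I(\ell)\,(|\nabla\ell|^2-b\cdot\nabla\ell)\big]=-E_p[\Psi(f)\,\mathcal S\chi_n]+E_p[f\psi(f)\,b\cdot\nabla\chi_n].$$

The right side tends to zero, because $E_p|\nabla U|<\infty$. Cauchy–Schwarz and Fatou's lemma then give

$$E_p\big[1_I(\ell)\,|\nabla\ell|^2\big]\le\varepsilon^2m .$$

Take the ramp $u=\min(1,[\ell-s]_+/\Delta)$. By the spectral theorem,

$$\mathcal E(u)\le\tau\,E_p|\nabla u|^2\le\tau\varepsilon^2m/\Delta^2 .$$

This is the conclusion of Lemma 2 with $\eta=\varepsilon\sqrt\tau$. Lemmas 3 and 4, and the final step in the proof of Theorem 4, apply unchanged and give (7). ∎
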